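# Taking Roots of the Lebesgue Constant: The Exact Worth of Auxiliary Features

Claude

*Autonomous unpublished manuscript*

## Abstract

In misspecified linear regression, least squares multiplies the best uniform approximation error by the Lebesgue constant $\Lambda$ of its projection. Weighted ridge regression with auxiliary features is known to reduce this factor for some classical bases. We determine how much it can achieve for arbitrary features and designs. Our first result is that, for any $d$ base features, $m$ well-chosen auxiliary features reduce the factor to $\Lambda^{\min\{1,d/(m+1)\}}$, up to a polynomial in $d+m$. Our second result is that this exponent is exact for every pair $(d,m)$. Thus, in the worst case, doubling the number of features barely helps, while tripling it takes a square root. On a finite domain whose smallest mass is $\mu_{\min}$, the polynomial factor can be replaced by $\sqrt d\,\log^2(2/\mu_{\min})$, which is optimal up to logarithms. As an illustration, every design matrix with $n$ rows admits a weighted ridge estimator with $\mathcal O(d\log n)$ features and amplification $\mathcal O(\sqrt d\log^2 n)$ on its rows.

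## 1 Introduction

Algorithms for bandits and reinforcement learning often need a regression estimate that is accurate at every input. When the linear model is only approximately correct, least squares can fall far short of this. With $d$ features, a learner who chooses the sampling distribution can keep the amplification of the misspecification error to order $\sqrt d$ [Lattimore et al., 2020]. When the distribution is given, the amplification is the *Lebesgue constant* of the least-squares projection, which admits no bound in terms of $d$ [Maran and Szepesvári, 2026].

Maran and Szepesvári propose a remedy: add auxiliary features, penalize only those, and tune the penalties to minimize the Lebesgue constant. Their estimator competes with an oracle that knows the best penalties for the given auxiliary features. For polynomials under the uniform distribution, doubling the number of features makes the oracle's constant bounded. This leaves open how good the oracle can be in general. *If we may add any $m$ features, how much amplification can we be sure to remove?*

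Our main result is that the Lebesgue constant can be raised to the power $d/(m+1)$, and in general to no smaller power. The guarantee needs no smoothness, basis structure or coverage assumption. The lower bound holds even with arbitrarily many auxiliary features, as long as they add at most $m$ effective degrees of freedom. The theorem is therefore also a trade-off between uniform bias and degrees of freedom for this class of estimators.

The upper bound is constructive. We split the design into soft layers of geometrically growing mass and run recursive least squares from the rarest layer to the most common one. Whenever a new layer would move some prediction too much, we let the estimator forget one direction of the parameter. Each forgotten direction costs one feature, and a volume argument counts them.

## 2 Problem Formulation

Let $\mu$ be a probability measure on $\mathcal X$. Let $\varphi:\mathcal X\to\mathbb R^d$ be a bounded feature map whose coordinates are linearly independent in $L^2(\mu)$. Write $f_\theta=\varphi^\top\theta$ and $\mathcal F_d=\{f_\theta:\theta\in\mathbb R^d\}$, and let $\Pi$ be the orthogonal projection onto $\mathcal F_d$. Only the span matters, so we take the coordinates of $\varphi$ to be orthonormal.

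The norm $\|\cdot\|_\infty$ is the essential supremum under $\mu$. When $\mathcal X$ is finite we assume $\mu_{\min}:=\min_x\mu(x)>0$. For an operator $T$, let $\Lambda(T)$ be its norm on $L^\infty(\mu)$, and put

$$\Lambda_{d,\mu}=\Lambda(\Pi),\qquad \overline\varphi_{d,2}=\big\|\,\|\varphi(\cdot)\|_2\big\|_\infty,\qquad \mathcal E_\infty(f)=\inf_\theta\|f-f_\theta\|_\infty .$$

We write $\|\theta\|_N^2=\theta^\top N\theta$. Logarithms are natural unless a base is shown, and $c,C$ denote positive absolute constants.

Given $m$ bounded auxiliary features, extend $\varphi$ by Gram–Schmidt to an orthonormal system $\varphi_1,\dots,\varphi_D$, where $D=d+m$. The population operator of weighted ridge regression is

$$Tf=\sum_{i=1}^D\alpha_i\langle f,\varphi_i\rangle_\mu\,\varphi_i,\qquad \alpha\in[0,1]^D,\quad \alpha_1=\dots=\alpha_d=1. \tag{1}$$

The oracle constant of Maran and Szepesvári is the minimum of $\Lambda(T)$ over $\alpha$. We also optimize over the features.

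**Definition 1.** *An operator $T$ on $L^2(\mu)$ is* admissible *if it is self-adjoint, satisfies $0\preceq T\preceq I$, and fixes every element of $\mathcal F_d$. The* best oracle constant *is*

$$\Lambda^\star_m=\inf\{\Lambda(T):\ T\text{ admissible},\ \operatorname{rank}T\le d+m,\ \operatorname{ran}T\subset L^\infty(\mu)\}.$$

These are exactly the operators (1) with at most $m$ auxiliary features: given $T$, take as features the eigenvectors of $T-\Pi$ with nonzero eigenvalue. By Lebesgue's lemma, $\|f-Tf\|_\infty\le(1+\Lambda(T))\,\mathcal E_\infty(f)$.

Admissibility preserves the mean-square behavior of least squares. The $L^2(\mu)$ bias of $T$ is at most that of $\Pi$, because $I-T=(I-T)(I-\Pi)$. On a fixed design, the average variance is controlled by $\operatorname{tr}T\le d+m$ (Section 5). Reweighting the data to an optimal design also reduces amplification, but it keeps neither property.

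## 3 Characterizing the best oracle constant

**Theorem 1.** *For all $d\ge1$, $m\ge0$ and $\lambda\ge1$, with $D=d+m$ and $\gamma=\min\{1,d/(m+1)\}$,*

$$c\,D^{-32}\lambda^{\gamma}\ \le\ \sup\big\{\Lambda_m^\star:\ \Lambda_{d,\mu}\le\lambda\big\}\ \le\ C\,D^{3}\lambda^{\gamma}.$$

*The supremum is over all designs and all $d$-dimensional feature maps.*

We have not optimized the powers of $D$. Table 1 lists some particular cases.

| Auxiliary features $m$ | Worst-case $\Lambda_m^\star$ |
|---|---|
| at most $d-1$ | $\lambda$ |
| $d$ | $\lambda^{d/(d+1)}$ |
| $2d-1$ | $\lambda^{1/2}$ |
| $kd-1$ | $\lambda^{1/k}$ |

*Table 1: Amplification that remains when $\Lambda_{d,\mu}\le\lambda$, up to factors polynomial in $D$.*

The upper bound comes from a finer statement. Let

$$L=\min\big\{\Lambda_{d,\mu},\ \overline\varphi_{d,2}/\sqrt d\big\}\ \ge 1 .$$

**Theorem 2.** *Let $m+1\ge d$. For every design and feature map,*

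$$\Lambda^\star_m\le C\,d^2(m+1)\,L^{d/(m+1)}. \tag{2}$$

*If $\mathcal X$ is finite, then also*

$$\Lambda^\star_m\le C\sqrt d\,\log^2(2/\mu_{\min})\,L^{d/(m+1)}. \tag{3}$$

By (3), about $d\log(eL)$ auxiliary features bring any finite design within a squared logarithm of the $\sqrt d$ guarantee of an optimal design.

### 3.1 Lower bounds

Both lower bounds constrain only the trace of $T$, which is at most its rank. The first gives the exponent.

**Theorem 3.** *Let $q\ge d$ be an integer and let $R\ge1$. There is an instance on $n=d+q$ points with $\Lambda_{d,\mu}\le\sqrt n\,R^q$ in which every admissible $T$ with $\operatorname{tr}T\le n-1$ satisfies $\Lambda(T)\ge c\,n^{-31}R^d$.*

The masses in this instance decrease geometrically. Least squares couples only points at most $q$ steps apart, while every admissible operator of smaller trace than $n-1$, or equal to it, must couple points at least $d$ steps apart. Independent copies of a one-feature example would give only the exponent $1/\lceil q/d\rceil$, so the features must interact.

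The second lower bound shows that the factor $\sqrt d$ in (3) is needed.

**Theorem 4.** *Let $k\ge1$ be an integer, $R\ge1$, $0<\varepsilon<1$ and $m\le(1-\varepsilon)dk$. There is a finite instance with $L\le R^k$ in which every admissible $T$ with $\operatorname{tr}T\le D=d+m$ satisfies*

$$\Lambda(T)\ge\frac{\varepsilon R}{6}\sqrt{\frac d{\log(8D/\varepsilon)}} .$$

Take $k\ge2$, $\varepsilon=1/(2+\log R)$ and $m=\lfloor(1-\varepsilon)dk\rfloor$. Then $L^{d/(m+1)}\le eR$. The instance has $\mu_{\min}\le\varepsilon R^{-2k}/(2D)$, so (3) is tight on it up to a power of $\log(2/\mu_{\min})$.

## 4 Constructing the auxiliary features

In this section $\mathcal X$ is finite. The general case follows by approximation in Appendix C.1.

**Layering the design.** The first step is a partition of unity $u_0,\dots,u_J$ in which each layer acts as a near-optimal design for all later ones. We write $u_{\le j}=\sum_{i\le j}u_i$, and similarly for other partial sums.

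**Lemma 5.** *Let $t_j=2^{j-1}\mu_{\min}$, and let $J$ be the least integer with $t_{J-1}\ge1$, so that $J\le3+\log_2(1/\mu_{\min})$. There are functions $u_0,\dots,u_J\ge0$ with sum one such that the matrices $N_j=\int u_j\varphi\varphi^\top d\mu$ are positive definite and the following hold for $0\le j\le J$, with $N_{-1}:=N_0$.*

1. $\int u_{\le j}\,d\mu\le2t_j$.
2. $u_{\ge j}(x)\,\|\varphi(x)\|_{N_{j-1}^{-1}}\le3\sqrt{d/t_j}$ *for all $x$.*
3. $\int u_{\le j}|f_\theta|\,d\mu\le6\sqrt{d\,t_j}\,\|\theta\|_{N_j}$ *for all $\theta$.*
4. $N_{j-1}\preceq8N_j$ *and* $\operatorname{tr}(N_{j-1}^{-1}N_j)\le4d$.

**The estimator.** Fix subspaces $Y_1,\dots,Y_J\subset\mathbb R^d$. We fit one parameter per layer and allow it to change only along these subspaces:

$$\hat\vartheta=\operatorname*{arg\,min}_{\vartheta_j-\vartheta_{j-1}\in Y_j}\ \sum_{j=0}^J\int u_j\,(f-f_{\vartheta_j})^2d\mu,\qquad Tf=\sum_{j=0}^J u_jf_{\hat\vartheta_j}. \tag{4}$$

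The range of $T$ lies in the span of $\mathcal F_d$ and the functions $u_{\ge j}f_\eta$ with $\eta\in Y_j$. The auxiliary features are thus built from gated copies of the base features.

**Algorithm 1** (choice of the subspaces, with threshold $K>0$). Set $V_0=N_0$ and $\psi_0=\varphi$. For $j=1,\dots,J$:

1. Put $g_j(x)=V_{j-1}^{-1}\psi_{j-1}(x)$ and $Y_j=\{0\}$.
2. While some $g_j(x)$ is at $N_j$-distance more than $K/\sqrt{t_j}$ from $Y_j$, select one such $x$ and replace $Y_j$ by $Y_j+\mathbb R g_j(x)$.
3. Let $p_j$ be the $V_{j-1}$-orthogonal projection onto $Y_j$, and set
$$V_j=(I-p_j)^\top V_{j-1}(I-p_j)+N_j,\qquad \psi_j=(I-p_j)^\top\psi_{j-1}+u_{\ge j}\,p_j^\top\varphi .$$

The vector $g_j(x)$ measures how strongly layer $j$ can move the prediction at $x$. The next two propositions bound the amplification and the number of features in terms of $K$.

**Proposition 6.** *Let $r=\sum_j\dim Y_j$ for the output of Algorithm 1. The operator (4) is admissible, has rank at most $d+r$, and satisfies*

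$$\Lambda(T)\le(K+21\sqrt d)\,\min\big\{\sqrt2\,(J+1),\ 21\sqrt d\,(r+1)\big\}.$$

**Proposition 7.** *If $K=90\,d^{3/2}\min\{1,J/(m+1)\}\,L^{d/(m+1)}$, then $r\le m$.*

The exponent comes from Proposition 7. A suitable volume can shrink by a factor of at most $L^d$ in total. Each selection shrinks it by a factor $K$, up to a power of $d$.

## 5 Case study: an arbitrary design matrix

Let $x_1,\dots,x_n$ be any inputs whose feature vectors span $\mathbb R^d$. Suppose we observe $y_t=f(x_t)+\xi_t$, with independent centered $\sigma$-sub-Gaussian noise. Even on the observed inputs, least squares can have amplification of order $\sqrt n$. An example is the single feature with values $(\sqrt{n-1},1,\dots,1)$.

**Corollary 8.** *For every integer $k\ge1$ there is a weighted ridge smoother $T\in\mathbb R^{n\times n}$ with fewer than $kd$ auxiliary features, depending only on the inputs, with the following property. With probability at least $1-\delta$, for all $t\le n$,*

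$$|(Ty)_t-f(x_t)|\le C\sqrt d\,\log^2(2n)\Big(\frac nd\Big)^{1/(2k)}\mathcal E_\infty(f)+\sigma\sqrt{2T_{tt}\log(2n/\delta)} .$$

*Here $\mathcal E_\infty(f)$ is measured on the inputs, and $\sum_tT_{tt}<(k+1)d$.*

With $k=\lceil\log 2n\rceil$, the amplification is $\mathcal O(\sqrt d\log^2 n)$ and the average noise variance is $\mathcal O(\sigma^2d\log n/n)$. An individual leverage $T_{tt}$ can still be large at an isolated input, and the corollary makes no claim about unobserved inputs.

## 6 Related works

The closest work is that of Maran and Szepesvári [2026], who introduced the operators (1), the oracle constant, and a finite-sample estimator that competes with it. They take the auxiliary features as given and bound the oracle constant for polynomials under the uniform design. That case belongs to the theory of de la Vallée Poussin means [Themistoclakis and Van Barel, 2017]. Deregowska et al. [2018] study the minimality of such operators for the trigonometric and Rademacher systems, with the larger space fixed in advance.

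In Banach space theory, the *uniform approximation property* concerns bounded low-rank operators that fix a given subspace [Pełczyński and Rosenthal, 1975; Johnson and Pisier, 1991]. Discretization gives bounded norm at a rank at least exponential in $d$, and exponential rank is necessary in $L^1$ [Figiel et al., 1988]. The case $R=1$ of Theorem 4 is a version of this known obstruction. Without self-adjointness, rank $d$ already gives norm $\sqrt d$ [Kadec and Snobar, 1971], so the dependence on $\Lambda_{d,\mu}$ does not arise there. We know of no earlier result giving this dependence for general features.

Several ingredients of our proofs are borrowed. Lemma 5 adapts the optimality argument of Kiefer and Wolfowitz [1960]. Extracting well-conditioned parts of a distribution also underlies outlier removal [Dunagan and Vempala, 2004] and Forster decompositions [Diakonikolas et al., 2021]. Algorithm 1 is recursive least squares with directional resets. Counting updates through a determinant is familiar from barycentric spanners [Awerbuch and Kleinberg, 2008].

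## 7 Conclusion

Up to polynomial factors, $m\ge d-1$ auxiliary features raise the Lebesgue constant to the power $d/(m+1)$, and no smaller power is possible in general. Our features depend on the design, through $\mu$ or through the unlabeled inputs. We leave open how many features are needed if they must be chosen before the design is seen. We also leave open whether the logarithms in (3) can be removed.

## A General-interest results

We use three standard facts.

**Fischer's inequality.** The determinant of a positive semidefinite $2\times2$ block matrix is at most the product of the determinants of its diagonal blocks.

**Band completion** [Dym and Gohberg, 1981; Grone et al., 1984]. Suppose every principal submatrix of a symmetric matrix $X$ on $d$ consecutive indices is positive semidefinite. Then some positive semidefinite matrix agrees with $X$ at all entries with $|i-j|<d$.

**Sampling without replacement** [Hoeffding, 1963]. Let $Z$ be the sum of $d$ draws without replacement from a population of signs with mean zero. Then $\mathbb P(|Z|\ge b)\le2e^{-b^2/(2d)}$.

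## B Proofs from Section 4

### B.1 Proof of Lemma 5

**Step 1: a sequence of design problems.** Put $s_{-1}=1$. For $0\le j<J$, choose $w_j\ge0$ with $\int w_j\,d\mu=t_j$ to maximize $\det M_j$, where

$$s_j=s_{j-1}+w_j,\qquad\omega_j=\frac1{s_{j-1}}-\frac1{s_j}=\frac{w_j}{s_{j-1}s_j},\qquad M_j=\int\omega_j\varphi\varphi^\top d\mu .$$

A maximizer exists by compactness. It has $M_j\succ0$, because a constant $w_j$ already gives a positive determinant. Note that $\int(s_j-1)\,d\mu\le2t_j$.

Let $\ell_j=\|\varphi\|^2_{M_j^{-1}}$. The derivative of $\log\det M_j$ in $w_j(x)$ is $\mu(x)\ell_j(x)/s_j(x)^2$. By optimality there is a number $\kappa$ with $\ell_j/s_j^2\le\kappa$ everywhere and equality where $w_j>0$. Then

$$d=\int\omega_j\ell_j\,d\mu\ge\int w_j\,\frac{\ell_j}{s_j^2}\,d\mu=\kappa t_j .$$

Therefore

$$\|\varphi(x)\|_{M_j^{-1}}\le s_j(x)\sqrt{d/t_j}\qquad\text{for all }x. \tag{5}$$

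For $1\le j<J$ we have $\omega_j\le w_j/s_{j-1}^2$, so (5) gives

$$\operatorname{tr}(M_{j-1}^{-1}M_j)\le t_j\,d/t_{j-1}=2d. \tag{6}$$

**Step 2: overlapping the layers.** Put $\chi_{-1}=1$, $\chi_J=0$, and $\chi_j=\frac18\chi_{j-1}+\frac7{8s_j}$ for $0\le j<J$. Define $u_j=\chi_{j-1}-\chi_j$, so that $u_{\ge j}=\chi_{j-1}$. Direct substitution gives

$$u_0=\tfrac78\omega_0,\qquad u_j=\tfrac18u_{j-1}+\tfrac78\omega_j\quad(1\le j<J),\qquad\chi_j=\frac1{s_j}+\frac{u_j}7\quad(0\le j<J).$$

Hence all $u_j$ are nonnegative, and

$$N_0=\tfrac78M_0,\qquad N_j=\tfrac18N_{j-1}+\tfrac78M_j\quad(1\le j<J),\qquad N_J=\tfrac17N_{J-1}+\int\frac{\varphi\varphi^\top}{s_{J-1}}\,d\mu .$$

We will also use $\int s_{J-1}\,d\mu\le1+2t_{J-1}\le3t_{J-1}$.

*Property 4.* The matrix inequality is immediate, and the case $j=0$ is trivial. For $1\le j<J$, (6) bounds the trace by $d/8+2d$. For $j=J$, (5) bounds it by $d/7+\frac87\cdot3d\le4d$.

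*Properties 1 and 3.* For $j<J$ we have $u_{\le j}=1-\chi_j\le(s_j-1)/s_j$, which gives property 1. Together with (5), it also gives

$$\int u_{\le j}|f_\theta|\,d\mu\le2\sqrt{dt_j}\,\|\theta\|_{M_j}\le3\sqrt{dt_j}\,\|\theta\|_{N_j}.$$

For $j=J$, property 1 follows from $t_J\ge1$. By (5) and $M_{J-1}\preceq8N_J$,

$$\int|f_\theta|\,d\mu\le3\sqrt{dt_{J-1}}\,\|\theta\|_{M_{J-1}}\le6\sqrt{dt_J}\,\|\theta\|_{N_J}.$$

*Property 2.* Since $w_0\le t_0/\mu_{\min}=1/2$, (5) gives $\|\varphi\|_{N_0^{-1}}\le\frac32\sqrt{8/7}\sqrt{d/t_0}\le2\sqrt{d/t_0}$. This settles $j=0$. It also starts an induction showing that $\chi_j\|\varphi\|_{N_j^{-1}}\le2\sqrt{d/t_j}$ for $0\le j<J$. The inductive step is

$$\chi_j\|\varphi\|_{N_j^{-1}}\le\frac{\sqrt8}8\,\chi_{j-1}\|\varphi\|_{N_{j-1}^{-1}}+\sqrt{\frac78}\,\frac{\|\varphi\|_{M_j^{-1}}}{s_j}\le\Big(1+\sqrt{7/8}\Big)\sqrt{d/t_j}.$$

Property 2 for $j\ge1$ follows from $u_{\ge j}=\chi_{j-1}$ and $2\sqrt2\le3$. ∎

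### B.2 The layered Hilbert space

Let $H$ be the space of sequences $\vartheta=(\vartheta_0,\dots,\vartheta_J)$ in $\mathbb R^d$, with $\|\vartheta\|^2=\sum_j\|\vartheta_j\|^2_{N_j}$. Let $P_j$ be the projection onto the $j$-th coordinate. Define

$$U:H\to L^2(\mu),\qquad U\vartheta=\sum_ju_jf_{\vartheta_j}.$$

By Jensen's inequality, $U$ is a contraction. For the constant sequence $\iota\theta=(\theta,\dots,\theta)$ we have $U\iota\theta=f_\theta$ and $U^*f_\theta=\iota\theta$. Point evaluation is given by $(U\vartheta)(x)=\langle\vartheta,k_x\rangle$, where $(k_x)_j=u_j(x)N_j^{-1}\varphi(x)$. Properties 2 and 4 give

$$\|P_jk_x\|\le9\sqrt{d/t_j}. \tag{7}$$

Define

$$S_j=\{\vartheta\in H:\ \vartheta_i-\vartheta_{i-1}\in Y_i\text{ for }1\le i\le j,\ \ \vartheta_i=0\text{ for }i>j\},$$

and let $Q_j$ be the orthogonal projection onto $S_j$. Let $S_j^0=\{\vartheta\in S_j:\vartheta_j=0\}$, and let $E_j\theta$ be the shortest element of $S_j$ whose $j$-th coordinate is $\theta$. Then $S_j$ is the orthogonal sum of $S_j^0$ and $\operatorname{ran}E_j$.

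With adjoints taken for the Euclidean product on $\mathbb R^d$, we claim that

$$V_j=E_j^*E_j,\qquad\psi_j(x)=E_j^*k_x+u_{>j}(x)\varphi(x). \tag{8}$$

Both identities hold for $j=0$. For $j\ge1$, the coordinates of $E_j\theta$ before $j$ are those of $E_{j-1}(\theta-\eta)$, where $\eta\in Y_j$ minimizes $\|\theta-\eta\|_{V_{j-1}}$. So $\eta=p_j\theta$, and step 3 of the algorithm gives (8) by induction.

Finally, the truncation of $\iota\theta'$ to coordinates $0,\dots,j$ differs from $E_j\theta'$ by an element of $S_j^0$. Hence $\langle f_{\theta'},UE_j\theta\rangle_\mu=\langle\iota\theta',E_j\theta\rangle=\theta'^\top V_j\theta$. By (8),

$$\int\varphi\,\psi_j^\top d\mu=G_j:=V_j+N_{>j}. \tag{9}$$

### B.3 Proof of Proposition 6

The objective in (4) equals $\|\vartheta-U^*f\|^2$ up to a constant. Thus $T=UQ_JU^*$. Since $U$ is a contraction and $S_J$ contains the constant sequences, $T$ is admissible. Its rank is at most $\dim S_J=d+r$. Moreover $Tf(x)=\langle f,UQ_Jk_x\rangle_\mu$, so

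$$\Lambda(T)=\max_x\|UQ_Jk_x\|_{L^1(\mu)}.$$

Fix $x$. Put $\delta_j=(Q_j-Q_{j-1})k_x$, with $Q_{-1}=0$, and put $K'=K+21\sqrt d$. We first show that

$$\|\delta_j\|\le K'/\sqrt{t_j}. \tag{10}$$

For $j=0$ this follows from (7). For $j\ge1$, abbreviate $E=E_{j-1}$, $V=V_{j-1}$ and $g=g_j(x)$.

The vector $\zeta=Q_{j-1}k_x+P_jk_x$ is the projection of $k_x$ onto $S_{j-1}\oplus\operatorname{ran}P_j$. This space contains $S_j$, so $\|\zeta-Q_jk_x\|=\operatorname{dist}(\zeta,S_j)$.

Write $Q_{j-1}k_x=b+Ez$, with $b\in S^0_{j-1}$ and $z=V^{-1}E^*k_x$. By (8), property 2 and $V\succeq N_{j-1}$,

$$\|E(g-z)\|=u_{\ge j}(x)\|\varphi(x)\|_{V^{-1}}\le3\sqrt{d/t_j}.$$

By step 2 of the algorithm, some $\eta\in Y_j$ satisfies $\|g-\eta\|_{N_j}\le K/\sqrt{t_j}$. Take $b+Eg$ and set its $j$-th coordinate to $g-\eta$. The result lies in $S_j$. Comparing it with $\zeta$ gives

$$\operatorname{dist}(\zeta,S_j)\le3\sqrt{d/t_j}+K/\sqrt{t_j}+\|P_jk_x\|.$$

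Since $\delta_j=P_jk_x-(\zeta-Q_jk_x)$, inequality (10) follows from (7).

*First bound.* The vector $\delta_j$ vanishes after coordinate $j$. By Cauchy–Schwarz and property 1,

$$\|U\delta_j\|_{L^1}\le\sqrt{2t_j}\,\|\delta_j\|\le\sqrt2K'.$$

Summing over $j$ gives $\Lambda(T)\le\sqrt2(J+1)K'$.

*Second bound.* At most $r$ of the spaces $Y_j$ are nonzero. So $\{0,\dots,J\}$ splits into at most $r+1$ intervals on each of which $\vartheta=Q_Jk_x$ is constant. Let $i$ be the last index of one such interval. By (10),

$$\|\vartheta_i\|_{N_i}\le\sum_{j\ge i}\|\delta_j\|\le3.5\,K'/\sqrt{t_i}.$$

By property 3, this interval contributes at most $\int u_{\le i}|f_{\vartheta_i}|\,d\mu\le21\sqrt d\,K'$ to $\|U\vartheta\|_{L^1}$. Summing over the intervals completes the proof. ∎

### B.4 Proof of Proposition 7

For a vector-valued function $\psi$ on $\mathcal X$, define

$$v(\psi)=\max_\pi\ \det\Big(\sum_x\pi(x)\psi(x)\psi(x)^\top\Big)^{1/2},$$

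where $\pi$ ranges over probability vectors. Our potential is

$$\Gamma_j=v(G_j^{-1}\psi_j)=v(\psi_j)/\det G_j .$$

Since $G_0=I$, we have $\Gamma_0=v(\varphi)$. The next two lemmas, like (8) and (9), remain valid if the loop in step 2 is interrupted early.

**Lemma 9.** $\Gamma_j\ge L^{-d}\,\Gamma_0$.

*Proof.* Put $h=G_j^{-1}\psi_j$. By (9), applying $\Pi$ to each coordinate of $h$ gives $\varphi$. Let $\Pi(x,z)$ be the kernel of $\Pi$ with respect to $\mu$. By Cauchy–Schwarz,

$$\varphi(x)\varphi(x)^\top\preceq\Lambda_{d,\mu}\int|\Pi(x,z)|\,h(z)h(z)^\top d\mu(z).$$

Average over $x\sim\pi$. The resulting measure in $z$ has mass at most $\Lambda_{d,\mu}$. Taking determinants gives $v(\varphi)\le\Lambda_{d,\mu}^d\,v(h)$.

We also have $\int hh^\top d\mu\succeq\int\varphi\varphi^\top d\mu=I$, so $v(h)\ge1$. The arithmetic–geometric mean inequality gives $v(\varphi)\le(\overline\varphi_{d,2}/\sqrt d)^d$. Together these give the bound for the other term in $L$. ∎

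**Lemma 10.** *If $Y_j=\{0\}$, then $\Gamma_j=\Gamma_{j-1}$. If $\dim Y_j=a\ge1$, then*

$$\Gamma_j<\Big(\frac{90\,d^{3/2}}{aK}\Big)^a\,\Gamma_{j-1}.$$

*Proof.* In the first case $\psi_j=\psi_{j-1}$ and $G_j=G_{j-1}$.

In the second case, write $V=V_{j-1}$ and $t=t_j$, and let $x_1,\dots,x_a$ be the selected points. Let the columns of $\eta\in\mathbb R^{d\times a}$ be an $N_{j-1}$-orthonormal basis of $Y_j$, and put $V_Y=\eta^\top V\eta$. Since $Vg_j(x_i)=\psi_{j-1}(x_i)$,

$$Z:=\ker p_j=\{\theta:\ \psi_{j-1}(x_i)^\top\theta=0\text{ for }i=1,\dots,a\}.$$

Complete $\eta$ to a basis of $\mathbb R^d$ with a basis of $Z$. We compute $v(\psi_j)$ and $v(\psi_{j-1})$ in the coordinates obtained by pairing with this basis, which does not change their ratio. The $Z$-coordinates of $\psi_j$ and $\psi_{j-1}$ coincide. Let $v_Z$ be the value of $v$ on these coordinates, with $v_Z=1$ if $a=d$. It is positive by (9).

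*Upper bound on $v(\psi_j)$.* The $Y_j$-coordinates of $\psi_j$ are $u_{\ge j}\,\eta^\top\varphi$. By property 2, their squared norm is at most $9d/t$. Fischer's inequality and the arithmetic–geometric mean inequality give

$$v(\psi_j)\le\Big(\frac{9d}{at}\Big)^{a/2}v_Z. \tag{11}$$

*Lower bound on $v(\psi_{j-1})$.* Let $A$ be the $a\times a$ matrix with rows $\psi_{j-1}(x_i)^\top\eta$. Put mass $1/d$ on each $x_i$, and spread mass $1-a/d$ according to a maximizer for $v_Z$. The $Z$-coordinates vanish at the $x_i$. So in the resulting moment matrix, the Schur complement of the $Z$-block dominates $A^\top A/d$. Using $(1-a/d)^{d-a}\ge e^{-a}$, we obtain

$$v(\psi_{j-1})\ge(ed)^{-a/2}\,|\det A|\,v_Z. \tag{12}$$

Write $g_j(x_i)=\eta\beta_i$, and let $\beta$ be the matrix with rows $\beta_i^\top$. Then $A=\beta V_Y$. The $N_j$-volume spanned by the selected vectors is $|\det\beta|\det(\eta^\top N_j\eta)^{1/2}$, and by step 2 it exceeds $(K/\sqrt t)^a$. By property 4, $\operatorname{tr}(\eta^\top N_j\eta)\le4d$, so $\det(\eta^\top N_j\eta)\le(4d/a)^a$. Therefore

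$$|\det A|>\Big(\frac{aK^2}{4dt}\Big)^{a/2}\det V_Y. \tag{13}$$

*The Gram determinants.* We have $G_{j-1}=V+N_{\ge j}$ and $G_j=G_{j-1}-V\eta V_Y^{-1}\eta^\top V$. Also, by $V\succeq N_{j-1}$ and property 4,

$$V-VG_{j-1}^{-1}V=\big(V^{-1}+N_{\ge j}^{-1}\big)^{-1}\succeq\tfrac19N_{j-1}.$$

The matrix determinant lemma now gives

$$\frac{\det G_j}{\det G_{j-1}}=\frac{\det\big(\eta^\top(V-VG_{j-1}^{-1}V)\eta\big)}{\det V_Y}\ge\frac{9^{-a}}{\det V_Y}. \tag{14}$$

Combine (11)–(14). The factors $v_Z$, $t$ and $\det V_Y$ cancel, leaving

$$\frac{\Gamma_j}{\Gamma_{j-1}}<\Big(\frac{54\sqrt e\,d^{3/2}}{aK}\Big)^a .$$

Since $54\sqrt e<90$, the lemma follows. ∎

To prove Proposition 7, suppose that the algorithm makes an $(m+1)$-th selection. Interrupt the loop at that moment and complete step 3. Let $a_1,\dots,a_J$ be the numbers of selections in each round, with zeros for the rounds not reached. They sum to $m+1$. By convexity of $a\log a$, and because they are nonnegative integers,

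$$\prod_ja_j^{a_j}\ge\max\{1,(m+1)/J\}^{m+1}.$$

Lemmas 9 and 10 then give

$$L^{-d}<\Big(\frac{90\,d^{3/2}\min\{1,J/(m+1)\}}K\Big)^{m+1}=L^{-d},$$

a contradiction. ∎

## C Proofs from Section 3

### C.1 Proof of Theorem 2

Suppose first that $\mathcal X$ is finite, and take $K$ as in Proposition 7. The second bound of Proposition 6 gives (2). Since $m+1\ge d$, we also have $K\le90\sqrt d\,J\,L^{d/(m+1)}$, and the first bound gives (3).

For general $\mathcal X$, let $\varphi'$ be the conditional expectation of $\varphi$ on a finite partition. Since $\varphi$ is bounded, we can choose a sequence of partitions along which $\varphi'\to\varphi$ in $L^\infty(\mu)$. Along it, the corresponding projections satisfy $\Lambda(\Pi'-\Pi)\to0$, and $L'\to L$.

Apply the finite case to the cells of positive mass, and compose with the conditional expectation. This gives an operator $T'$ that is admissible for $\varphi'$ and satisfies the bound in (2) with $L'$ in place of $L$.

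The operator $W=T'-\Pi'$ has rank at most $m$. It satisfies $0\preceq W\preceq I$ and $W=(I-\Pi')W(I-\Pi')$, and $\Lambda(W)$ stays bounded along the sequence. Hence

$$T=\Pi+(I-\Pi)W(I-\Pi)$$

is admissible for $\varphi$, has rank at most $d+m$, and satisfies $\Lambda(T-T')\to0$. ∎

### C.2 Proof of Theorem 3

On a finite domain, let $\widehat T$ be the matrix of $T$ in the orthonormal basis $\mathbf 1_{\{i\}}/\sqrt{\mu(i)}$. Then

$$\Lambda(T)=\max_i\sum_j|\widehat T_{ij}|\sqrt{\mu(j)/\mu(i)}. \tag{15}$$

**Lemma 11.** *Let $q\ge d$ and $n=d+q$. There is an $n\times d$ matrix $A$ with orthonormal columns such that column $a$ is supported on rows $a,\dots,a+q$, and any $d$ consecutive rows have least singular value at least $\rho:=n^{-15}/102$.*

*Proof.* We first find a $(q-d)\times d$ matrix $B$ with $\|B\|\le1$ whose square submatrices on consecutive rows and columns all have least singular value at least $\beta=n^{-7}$. If $q=d$, then $B$ is empty.

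Draw the entries independently and uniformly from $[-1,1]$. In an $s\times s$ submatrix, a given row is within $n^{-5}$ of the span of the other rows with probability at most $\sqrt s\,n^{-5}$. This is because a unit normal to that span has a coordinate of size at least $s^{-1/2}$. There are at most $n^4$ pairs of a submatrix and a row, so with positive probability none of these events occurs. Every inverse then has norm at most $n^{11/2}$. Dividing the matrix by $n$ gives $B$.

Let $\epsilon=\beta/(12d)$, and stack $I_d$, $\epsilon B$ and $I_d$ vertically. Any $d$ consecutive rows of this stack consist of $s$ consecutive rows of $\epsilon B$ and $d-s$ distinct unit rows. The $s$ columns missed by the unit rows are consecutive. Solving first for the other coordinates shows that the inverse has norm at most $1+\beta^{-1}(\epsilon^{-1}+1)$. So the least singular value is at least $\beta\epsilon/3$.

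It remains to make the columns orthogonal. Let $\Delta$ be lower triangular with positive diagonal and $\Delta^\top\Delta=I-\epsilon^2B^\top B$. Its singular values lie in $[1-\epsilon^2,1]$, and hence so do its diagonal entries. We have

$$\Delta^\top=\Delta^{-1}-\epsilon^2B^\top B\Delta^{-1},$$

and $\Delta^{-1}$ is lower triangular. So the off-diagonal entries of $\Delta$ are at most $2\epsilon^2$ in size, and $\|\Delta-I\|\le2d\epsilon^2=\beta\epsilon/6$. The matrix

$$A=\frac1{\sqrt2}\begin{pmatrix}\Delta\\ \epsilon B\\ I_d\end{pmatrix}$$

has orthonormal columns with the required supports. Any $d$ consecutive rows have least singular value at least $\beta\epsilon/(6\sqrt2)\ge\rho$. ∎

Take $\mathcal X=\{1,\dots,n\}$ and $\mu(i)\propto R^{-2i}$. Let $\varphi(i)$ be the $i$-th row of $A$ divided by $\sqrt{\mu(i)}$. Then $\widehat\Pi=AA^\top$ vanishes for $|i-j|>q$, and its rows have norm at most one. By (15), $\Lambda_{d,\mu}\le\sqrt n\,R^q$.

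Let $T$ be admissible with $\operatorname{tr}T\le n-1$, and put $W=I-\widehat T$. Then $W\succeq0$, $WA=0$ and $\operatorname{tr}W\ge1$.

By Lemma 11, band completion applies to $X=AA^\top-\rho^2I$. Let $X'\succeq0$ agree with $X$ for $|i-j|<d$. The diagonal entries of $X'$ are at most one, so all entries of $X'-X$ are at most $2$ in size. Therefore

$$0\le\operatorname{tr}(WX')=-\rho^2\operatorname{tr}W+\operatorname{tr}\big(W(X'-X)\big)\le-\rho^2+2\sum_{|i-j|\ge d}|\widehat T_{ij}|.$$

By (15), $\sum_{j\le i-d}|\widehat T_{ij}|\le R^{-d}\Lambda(T)$ for each $i$. Since $\widehat T$ is symmetric, we conclude that $\rho^2\le4nR^{-d}\Lambda(T)$. ∎

### C.3 Proof of Theorem 1

For $m+1\ge d$, the upper bound follows from (2). Otherwise take $T=\Pi$.

For the lower bound, let $q=\max\{d,m+1\}$ and $n=d+q$. Then $\gamma=d/q$ and $D+1\le n\le2D$.

If $\lambda\ge\sqrt n$, apply Theorem 3 with $R=(\lambda/\sqrt n)^{1/q}$. It gives an instance with $\Lambda_{d,\mu}\le\lambda$ and $\Lambda_m^\star\ge c\,n^{-32}\lambda^\gamma$.

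If $\lambda<\sqrt n$, use indicator features on $d$ points. They have $\Lambda_{d,\mu}=\Lambda_m^\star=1$, which suffices. ∎

### C.4 Proof of Theorem 4

Choose $n=2^s$ with $2D/\varepsilon\le n<4D/\varepsilon$, and put $b=\sqrt{2d\log(2n)}$. For a $d$-element set $\mathcal S\subset\mathbb F_2^s$, the matrix

$$P_{xz}=\frac1n\sum_{a\in\mathcal S}(-1)^{a\cdot(x+z)}$$

is an orthogonal projection of rank $d$ with diagonal entries $d/n$. Apply Hoeffding's inequality to a random $\mathcal S$ and take a union bound over the $n-1$ nonzero values of $x+z$. This shows that some $\mathcal S$ gives $|P_{xz}|\le b/n$ for all $x\ne z$.

Take $\mathcal X=\mathbb F_2^s\times\{0,\dots,k\}$ and $\mu(x,j)\propto R^{-2j}$. Choose the feature space so that $\widehat\Pi=P\otimes\mathbf 1\mathbf 1^\top/(k+1)$. Then

$$\overline\varphi_{d,2}^{\,2}=\max_i\widehat\Pi_{ii}/\mu(i)\le dR^{2k},$$

so $L\le R^k$.

Let $T$ be admissible with $\operatorname{tr}T\le D$. Since $\operatorname{tr}(\widehat T\widehat\Pi)=d$,

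$$d(k+1)=\sum_{j,j'}\sum_{x,z}P_{xz}\,\widehat T_{(x,j),(z,j')}.$$

We split this sum into three parts.

- The terms with $j=j'$ contribute at most $\operatorname{tr}T\le D$, because $\widehat T\succeq0$ and $P\preceq I$.
- The terms with $j\ne j'$ and $x=z$ contribute at most $(d/n)kD\le\varepsilon dk/2$, because $|\widehat T_{ii'}|\le(\widehat T_{ii}+\widehat T_{i'i'})/2$.
- The remaining terms contribute at most $2(b/n)\,nk\,\Lambda(T)/R$. Indeed, by (15), in each of the $nk$ rows with $j\ge1$ the entries with $j'<j$ have absolute sum at most $\Lambda(T)/R$. Symmetry handles $j'>j$.

Hence $\varepsilon dk\le dk-m\le\varepsilon dk/2+2bk\Lambda(T)/R$. This gives $\Lambda(T)\ge\varepsilon dR/(4b)$, which implies the claim. ∎

## D Proof from Section 5

To prove Corollary 8, apply the construction behind (3) to the index set $\{1,\dots,n\}$ with the uniform measure and $m=kd-1$. The diagonal entries of a projection matrix are at most one, so $\overline\varphi_{d,2}\le\sqrt n$ and $L\le\sqrt{n/d}$. Lebesgue's lemma then bounds the bias by the first term.

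The noise term $(T\xi)_t$ is sub-Gaussian with variance proxy $\sigma^2(T^2)_{tt}\le\sigma^2T_{tt}$. A union bound over $t$ gives the second term. Finally, $\operatorname{tr}T\le\operatorname{rank}T<(k+1)d$. ∎
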